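# Layer Assignment That Survives Timing Surprises: An O(log k) Approximation and a Gap Between Two and Three Layers

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A layer assignment is only a request to the router, which may move some wires from thick metal to thinner metal and thereby break timing. The known approximation schemes for minimum cost layer assignment assume that this never happens. This paper asks for the cheapest assignment of a buffered tree that still meets every deadline after any $k$ of its buffer stages are moved down. Throughout, the layers are assumed to be ordered: a higher layer is never slower and never cheaper.

We give a randomized polynomial time algorithm whose output always meets this requirement and has expected cost $O(\log(k+1))$ times the optimum. The factor is independent of the tree size and of the number of layers. With two layers it is an absolute constant. With three layers, no constant factor is possible unless P=NP, when $k$ is part of the input and delays are written in binary. A fully polynomial time approximation scheme exists for each fixed $k$. Unless P=NP, none exists for unbounded $k$, even with two layers.

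**Categories and Subject Descriptors:** B.7.2 [Integrated Circuits]: Design Aids; F.2.2 [Analysis of Algorithms]: Nonnumerical Algorithms and Problems

**General Terms:** Algorithms, Reliability, Theory

**Keywords:** Layer Assignment, Timing Surprise, Robust Optimization, Randomized Rounding, Hardness of Approximation

## 1. INTRODUCTION

Thick metal makes long wires fast, but a chip has little of it. Hu, Li and Alpert [2] therefore formulated layer assignment as meeting the deadlines of a fixed buffered tree at minimum wire cost. They proved the problem NP-complete. In [1] they gave a fully polynomial time approximation scheme (FPTAS) with runtime $O(mn^2/\epsilon)$ for $n$ nodes and $m$ layers.

One of their reasons for saving thick metal is that the router has the last word. It may put a wire on a lower layer than the one requested, an event they call a *timing surprise*. Minimizing cost makes such an event less likely, but gives no protection once it occurs. With two layers and positive upgrade costs, a minimum cost solution fails timing as soon as any one of its upgrades is refused. It is natural to ask how well one can optimize an assignment that must survive $k$ refusals.

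A timing margin does not settle the question, because the possible damage depends on the assignment. Consider a chain of three stages whose upgrades save $1$, $1$ and $100$ time units and cost $1$, $1$ and $M$. Suppose that one unit must be saved and $k=1$. The first two upgrades suffice, at cost 2. A margin for the largest possible loss demands a saving of 101, at cost $M+1$.

To our knowledge this problem has not been studied. Its adversary is the budgeted adversary of Bertsimas and Sim [3]. Constraints in which chosen items can fail are also considered by Goerigk and Khosravi [4]. The $k$-robust covering problems of [5] are different, since there the requirements are uncertain. For two layers, one can write a covering constraint for every sink and every set of $k$ refusals. The algorithm of Kolliopoulos and Young [6] then gives a factor $O(k\log n)$ from a program with up to $n^{k+1}$ rows.

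For ordered layers, this paper proves the following.

- A randomized polynomial time algorithm achieves the factor $O(\log(k+1))$ for all $n$ and $m$. Neither the deadlines nor $k$ are relaxed. For $m=2$ the factor is $O(1)$ for all $k$ (Theorem 1).
- For fixed $k$ there is an FPTAS (Theorem 2).
- For $m=3$, every constant factor is NP-hard. Under a quasi-polynomial time assumption, a factor $(\log n)^c$ is also impossible for some $c>0$, so the dependence on $k$ in Theorem 1 is right up to the power of the logarithm. For $m=2$ there is no FPTAS unless P=NP. These bounds use unbounded $k$ and delays written in binary (Theorem 3).

## 2. PRELIMINARIES

The net model is that of [1]. A buffered routing tree with $n$ nodes is cut at its buffers into *stages*, which [1] calls subtrees under layer assignment. A stage starts at the driver or a buffer, and its *terminals* are buffers or sinks. An assignment $b$ gives each stage $v$ one layer $b(v)\in\{1,\dots,m\}$.

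On layer $l$, stage $v$ has cost $w(v,l)\ge0$ and delay $d(v,l,u)$ to its terminal $u$. The delays may be Elmore delays. All data are scaled to integers and written in binary.

We assume that the layers are **ordered**: $d(v,l,u)$ is non-increasing in $l$ and $w(v,l)$ is non-decreasing in $l$. This excludes nets in which the extra capacitance of a higher layer outweighs its lower resistance.

For a sink $s$, let $P(s)$ be the set of stages on the path from the driver to $s$. If this path leaves $v$ through $u$, the *gain* of layer $l$ is

$$g_s(v,l)=d(v,1,u)-d(v,l,u).$$

Note that if $v\in P(s)$, the gains $g_s(v',\cdot)$ of the proper ancestors $v'$ of $v$ are determined by $v$ alone. The *demand* $D_s$ is the arrival time at $s$ with all stages on layer 1, minus the required arrival time of $s$.

Let $1\le k\le n$. For a nonnegative vector $z$, padded with zeros as needed, let $S(z)$ be the sum of all entries except the $k$ largest. The function $S$ is non-decreasing in each entry. The worst the router can do to $s$ is to move the $k$ stages of largest gain to layer 1. We therefore call $s$ *safe* under $b$ if

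$$S\big((g_s(v,b(v)))_{v\in P(s)}\big)\ge D_s,$$

and we call $b$ *$k$-robust* if all sinks are safe.

**Minimum Cost $k$-Robust Layer Assignment:** Given a buffered tree with ordered layers and an integer $k$, find a $k$-robust assignment of minimum total cost.

A solution exists exactly when putting every stage on layer $m$ is $k$-robust. We assume this and write $W^*$ for the optimal cost.

A *fractional assignment* $x$ consists of numbers $1=x(v,1)\ge\dots\ge x(v,m)\ge0$. With the conventions $x(v,m+1)=0$ and $w(v,0)=0$, its cost is

$$w(x)=\sum_{v}\sum_{l=1}^m\big(w(v,l)-w(v,l-1)\big)\,x(v,l).$$

An assignment $b$ is identified with the 0/1 vector having $x(v,l)=1$ for $l\le b(v)$.

## 3. THE ALGORITHMIC FLOW

The flow is the knapsack-cover method of Carr et al. [7]. A fractional assignment is computed, and its large entries are accepted as a *base assignment*. The remaining entries are scaled up and rounded to supply what the base still lacks. As in [8], sums of gains are handled by counting the stages above each threshold.

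Two steps need more than this method provides.

1. Safety is not a single knapsack constraint. Section 4 replaces it, relative to any base, by one linear inequality that is accurate to a factor of two.
2. A stage may serve very many sinks, so a union bound over sinks would cost a factor $\log n$. Section 5 gives a rounding whose loss does not depend on $n$.

Section 6 combines the two steps, and Section 7 proves the lower bounds.

## 4. THE ROBUST COVER INEQUALITIES

### 4.1 Motivation

Raising a gain that is already among the $k$ largest is useless, since the router can take all of it away. Improvements should thus be counted only up to some ceiling. The difficulty is that the right ceiling depends on the unknown solution. We show that one ceiling, computed from the base alone, serves for all solutions.

### 4.2 Details

Following [3], define for $\theta\ge0$

$$H_z(\theta)=\sum_v\min\{z_v,\theta\}-k\theta .$$

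This function is concave, with right slope $|\{v:z_v>\theta\}|-k$. Let $\theta_z$ be the $(k+1)$-th largest entry of $z$. Then $H_z$ increases up to $\theta_z$, where it attains its maximum $S(z)$. After that it is non-increasing and tends to $-\infty$.

Fix a base assignment $a$ and a sink $s$, and write $p_v=g_s(v,a(v))$. Suppose that $s$ is not safe under $a$, so that $\Delta=D_s-S(p)>0$. Define the ceiling $\theta>\theta_p$ by

$$H_p(\theta)=S(p)-\Delta .$$

All slopes of $H_p$ are at least $-k$, so $\theta-\theta_p\ge\Delta/k$. Hence

$$\text{at most $k$ stages of $P(s)$ have } p_v>\theta-\Delta/k. \tag{1}$$

For a vector $z\ge p$, put $u_v=\min\{z_v,\theta\}-\min\{p_v,\theta\}$, so that $\sum_v u_v=H_z(\theta)-H_p(\theta)$. We claim that

$$\sum_v u_v\ge2\Delta\ \Longrightarrow\ S(z)\ge D_s\ \Longrightarrow\ \sum_v u_v\ge\Delta. \tag{2}$$

The first implication follows from $S(z)\ge H_z(\theta)=S(p)-\Delta+\sum_vu_v$. For the second there are two cases.

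*Case 1: $\theta_z\ge\theta$.* Then $H_z$ increases on $[\theta_p,\theta]$. Thus $H_z(\theta)\ge H_z(\theta_p)\ge H_p(\theta_p)=H_p(\theta)+\Delta$.

*Case 2: $\theta_z<\theta$.* Since $z\ge p$, the difference $H_z-H_p$ is non-decreasing. Thus $\sum_vu_v\ge H_z(\theta_z)-H_p(\theta_z)\ge D_s-S(p)=\Delta$.

It remains to express (2) linearly. For $q\ge0$, let $l(v,q)$ be the lowest layer with $g_s(v,l)-p_v>q$, or $m+1$ if there is none. Note that $l(v,q)>a(v)$. For a fractional assignment $x$ and $\rho\in\mathbb R\cup\{\infty\}$, define

$$F_x(s,q,\rho)=\sum_{v\in P(s):\,p_v<\rho}x\big(v,l(v,q)\big),\qquad K_{a,s}(x)=\int_0^{2\Delta}F_x(s,q,\theta-q)\,dq .$$

The function $K_{a,s}$ is linear in $x$, and its coefficients are rationals computable in polynomial time.

Let $b$ be any assignment and take $z_v=\max\{p_v,g_s(v,b(v))\}$. Then $u_v>q$ holds exactly when $b(v)\ge l(v,q)$ and $p_v<\theta-q$. So $F_b(s,q,\theta-q)$ counts the stages with $u_v>q$, and

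$$K_{a,s}(b)=\sum_v\min\{u_v,2\Delta\}.$$

Truncating the terms at $2\Delta$ does not affect whether their sum reaches $\Delta$ or $2\Delta$. Together with (2), this proves the following.

**Lemma 1:** Let $s$ be unsafe under $a$. Every $k$-robust assignment $b$ satisfies $K_{a,s}(b)\ge\Delta$. Conversely, if $b\ge a$ and $K_{a,s}(b)\ge2\Delta$, then $s$ is safe under $b$.

## 5. TREE SIZE INDEPENDENT ROUNDING

### 5.1 Motivation

We need to round a fractional assignment so that none of the counts $F(s,q,\rho)$ drops by much. We use repeated halving with forced repairs, which is the idea of Varadarajan's quasi-uniform sampling [9] and of its extensions [10, 11].

Here each stage watches the coin flips of its ancestors and repairs itself when they are unlucky. The vectors it sees as $q$ varies form a chain, so few of them have any given total. The second threshold $\rho$ multiplies the number of tests by at most that total. The loss will therefore be logarithmic in $F(s,q,\infty)$, with no reference to the number of sinks.

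### 5.2 The Algorithm

Fix a base $a$ and a fractional assignment $y$ with $y(v,l)=1$ for $l\le a(v)$. Let $J=\lceil\log_2n\rceil$, and obtain $y^J$ by rounding $y$ down to multiples of $2^{-J}$. This lowers each count $F$ by at most 1.

For $j=J,\dots,1$, round $j$ turns $y^j$ into a fractional assignment $y^{j-1}$ whose entries are multiples of $2^{-(j-1)}$. It has three steps.

**Halving.** Each stage $v$ draws an independent uniform sign $\sigma_v\in\{-1,1\}$. It adds $\sigma_v2^{-j}$ to those of its entries that are odd multiples of $2^{-j}$. This rounds all its entries up or all of them down, so they stay ordered and in $[0,1]$.

**Testing.** Stage $v$ considers its proper ancestors $v'$. Their values $p_{v'}$ and $l(v',q)$ are the same for all sinks below $v$. For $q\ge0$ and any $\rho$, put

$$r_{v'}=2^jy^j\big(v',l(v',q)\big),\qquad I=\{v':r_{v'}>0,\ p_{v'}<\rho\},$$

$$N=\sum_{v'}r_{v'},\qquad N'=\sum_{v'\in I}r_{v'},\qquad X=\sum_{v'\in I,\ r_{v'}\text{ odd}}\sigma_{v'}.$$

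Stage $v$ *fails* if, for some $q$ and $\rho$ with $I\ne\emptyset$,

$$X<-\frac{N'}{4j^2}-6j^2(j+\ln N). \tag{3}$$

There are only polynomially many distinct tests.

**Repair.** If $v$ fails, all its entries that were positive in $y^j$ are set to 1.

The output is the assignment $b=y^0$. Entries equal to 1 never change, so $b\ge a$.

### 5.3 Cost

Condition on $y^j$. The variable $X$ is a sum of at most $N'$ independent signs. For $h,t>0$, Hoeffding's inequality gives

$$\Pr[X<-hN'-t]\le\exp\Big(-\frac{(hN'+t)^2}{2N'}\Big)\le e^{-2ht}.$$

So a single test (3) fails with probability at most $e^{-3j}N^{-3}$.

Every coordinate of the integer vector $r$ is non-increasing in $q$. Hence each value of $N$ belongs to at most one vector. That vector has at most $N$ nonzero coordinates, so varying $\rho$ yields at most $N$ nonempty sets $I$. Stage $v$ thus fails with probability at most

$$e^{-3j}\sum_{N\ge1}N^{-2}\le2e^{-3j}.$$

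Halving preserves expectations. Repair affects only entries that were at least $2^{-j}$, and raises them by at most 1. Therefore

$$\mathbb E\big[y^{j-1}(v,l)\mid y^j\big]\le\big(1+2^{j+1}e^{-3j}\big)\,y^j(v,l).$$

The product of these factors over all $j\ge1$ is below 2. The coefficients of $w(\cdot)$ are nonnegative, so $\mathbb E[w(b)]\le2w(y)$.

### 5.4 Coverage

Fix $s,q,\rho$ and any outcome of the signs. Write

$$f_j=F_{y^j}(s,q,\rho),\qquad \phi_j=F_{y^j}(s,q,\infty),\qquad \Phi=\max_j\phi_j .$$

If all stages of $P(s)$ fail in round $j$, then $f_{j-1}\ge f_j$. Otherwise let $v$ be the stage of $P(s)$ nearest to $s$ that does not fail.

- The stages of $P(s)$ below $v$ are repaired and lose nothing.
- Stage $v$ loses at most $2^{-j}$.
- Halving changes the contribution of the proper ancestors of $v$ by $2^{-j}X$, and repair can only add to it.

Since $v$ passes, either $I=\emptyset$ or (3) is false. Also $N'\le2^jf_j$ and $N\le2^j\Phi$. In all cases,

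$$f_{j-1}\ge\Big(1-\frac1{4j^2}\Big)f_j-19j^32^{-j}\ln(e+\Phi).$$

Now $\prod_{j\ge1}(1-1/(4j^2))\ge1/2$ and $\sum_{j\ge1}j^32^{-j}=26$. For every $j$ it follows that

$$f_0\ge f_j/2-494\ln(e+\Phi). \tag{4}$$

Apply (4) with $\rho=\infty$ and with the index $j$ that attains $\Phi$. This gives $\phi_0\ge\Phi/2-494\ln(e+\Phi)$, and so $\Phi\le4\phi_0+O(1)$. Substituting this bound into (4) with $j=J$ proves the next lemma.

**Lemma 2:** There is an absolute constant $\kappa$ with the following property. The rounding runs in polynomial time and returns $b\ge a$ with $\mathbb E[w(b)]\le2w(y)$. For every outcome and all $s,q,\rho$,

$$F_b(s,q,\rho)\ge\tfrac12F_y(s,q,\rho)-\kappa\ln\big(e+F_b(s,q,\infty)\big).$$

## 6. COMPUTING THE APPROXIMATION

### 6.1 Any Number of Layers

Set $\lambda=\lceil4+4\kappa(1+\ln9k)\rceil$. For a fractional assignment $x$, let $a_x(v)$ be the highest layer with $\lambda x(v,l)\ge1$. We first find $x$ with $w(x)\le W^*$ such that

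$$K_{a_x,s}(x)\ge\Delta\quad\text{for every sink $s$ that is unsafe under }a_x. \tag{5}$$

As always, $\Delta$ depends on the base and on the sink.

The search follows [7]. For an integer $W$, consider the polytope of fractional assignments of cost at most $W$ that satisfy $K_{a,s}(x)\ge\Delta$ for all bases $a$ and all their unsafe sinks. Run the ellipsoid method [12] on it. At a query point $x$, check only that $x$ is a fractional assignment, that $w(x)\le W$, and that (5) holds. A violation supplies a cut, and otherwise we stop with $x$. By Lemma 1 the polytope is nonempty for $W\ge W^*$, so for such $W$ the method stops with a point. Binary search on $W$ gives the required $x$.

Put $a=a_x$ and $y=\min\{1,\lambda x\}$, and round $y$ to $b$ by Lemma 2. The expected cost is at most $2\lambda W^*$. Sinks that are safe under $a$ remain safe.

Let $s$ be any other sink. Since $l(v,q)>a(v)$, we have $F_y=\lambda F_x$, and thus $K_{a,s}(y)\ge\lambda\Delta$. By Lemma 1 it suffices to show $K_{a,s}(b)\ge2\Delta$.

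Suppose that $K_{a,s}(b)<2\Delta$. The integrand of $K_{a,s}(b)$ is non-increasing in $q$, so

$$F_b(s,q,\theta-q)\le2\Delta/q\qquad(0<q\le2\Delta). \tag{6}$$

For $q\le\Delta/(2k)$, statement (1) shows that the condition $p_v<\theta-q$ excludes at most $k$ stages. For these $q$ we get $F_b(s,q,\infty)\le k+2\Delta/q$. The bound equals $5k$ at $q=\Delta/(2k)$, and $F_b(s,q,\infty)$ is non-increasing in $q$. Hence

$$F_b(s,q,\infty)\le5k+2\Delta/q\qquad(0<q\le2\Delta). \tag{7}$$

Integrate Lemma 2 with $\rho=\theta-q$, and substitute $q=2\Delta\tau$. Since $e+5k+1/\tau\le9k/\tau$ for $0<\tau\le1$,

$$K_{a,s}(b)\ge\frac{\lambda\Delta}2-2\kappa\Delta\int_0^1\ln\frac{9k}{\tau}\,d\tau=\frac{\lambda\Delta}2-2\kappa\Delta(1+\ln9k)\ge2\Delta .$$

This is a contradiction, so $b$ is $k$-robust.

### 6.2 Two Layers

When $m=2$, a stage can contribute to $F$ only if $a(v)=1$, and then $p_v=0$. So $F(s,q,\theta-q)$ equals $F(s,q,\infty)$ for $q<\theta$ and vanishes for $q\ge\theta$. This holds for both $y$ and $b$.

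We may therefore integrate only over $0<q<\min\{\theta,2\Delta\}$. On that range, (6) gives (7) without the term $5k$. The same calculation then goes through with the constant $\lambda=\lceil4+4\kappa(1+\ln9)\rceil$. This completes the proof of the main result.

**Theorem 1:** For ordered layers, a randomized algorithm running in time polynomial in the input size always returns a $k$-robust assignment. Its expected cost is $O(\log(k+1))\cdot W^*$ for any number of layers, and $O(1)\cdot W^*$ for two layers. The hidden constants are absolute.

### 6.3 Fixed $k$

For fixed $k$, the cost-indexed dynamic programming of [1, 2] can be extended. The path from the driver to a buffer or sink $u$ matters only through two quantities: the multiset $Z$ of its $k$ largest gains, padded with zeros, and the sum of its other gains. There are at most $(nm)^k$ possible multisets at $u$.

Let $Q(u,Z,W)$ be the least value of that sum for which all sinks below $u$ can be made safe at cost at most $W$. At a sink $s$ it is $D_s$. If stage $v$ starts at $u$ and has terminals $u_1,\dots,u_r$, then

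$$Q(u,Z,W)=\min_l\ \min_{W_1+\dots+W_r\le W-w(v,l)}\ \max_i\big[Q(u_i,Z_i,W_i)-\mu_i\big].$$

Here $Z_i$ is obtained from $Z$ by inserting the gain of layer $l$ toward $u_i$ and then removing a smallest element $\mu_i$. The terminals can be merged one at a time. Budget $W$ suffices exactly when $Q\le0$ at the driver with $Z$ all zero.

Try each value $\omega$ of the largest stage cost in an optimal solution, and forbid costlier choices. If $\omega=0$, run the recursion with $W=0$. Otherwise round costs down to multiples of $\epsilon\omega/n$. Only $O(n^2/\epsilon)$ budgets remain, and for the right $\omega$ the total error is at most $\epsilon\omega\le\epsilon W^*$. Returning the cheapest solution found gives the following.

**Theorem 2:** For ordered layers and $0<\epsilon\le1$, a $k$-robust assignment of cost at most $(1+\epsilon)W^*$ can be computed with $(nm)^{k+O(1)}/\epsilon^2$ arithmetic operations.

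## 7. LOWER BOUNDS

### 7.1 Motivation

Section 6.2 works because the threshold $\rho$ plays no role with two layers. A third layer gives each stage two independent numbers. Its gain on the middle layer decides whether the router will attack it, and its further gain on the top layer decides how useful an upgrade is. These numbers can encode the two ends of an interval.

We use the following intermediate problem.

**Tree-Interval Cover:** A rooted tree is given. Each *item* $i$ lies at a node and has an integer interval $[p_i,q_i]$. A *request* consists of a node and an integer $j$. Item $i$ *serves* the request if it lies on the path from the root to that node and $p_i\le j\le q_i$. Find the least number $\tau^*$ of items that together serve all requests.

### 7.2 From Intervals to Layers

Take a feasible instance. Let $N$ bound the numbers of nodes, items and requests, and let all coordinates lie in $\{1,\dots,N\}$. By replacing nodes with paths, assume that each node holds at most one item. Put

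$$k=N,\qquad B=N+1,\qquad G=B^{N+1}.$$

The net follows the given tree. Branching is done by stages of zero gain and zero cost.

**Three layers.** Item $i$ becomes a stage with gains $(0,\ p_iG,\ p_iG+B^{q_i})$ and costs $(0,0,1)$. A *padding stage* costs nothing and has gain $(N+1)G$ on every layer above the first.

Consider a request with integer $j$, and let $\nu$ be the number of items on its path with $p_i>j$. Attach to its node a private chain of $k-\nu$ padding stages. The chain ends in a sink with demand

$$B^j+\sum_{i\text{ on the path},\ p_i\le j}p_iG .$$

Layer 2 is free, so we may assume that no stage uses layer 1. Exactly $k$ gains on the path are then at least $(j+1)G$, namely those of the padding stages and of the items with $p_i>j$. These are the gains the router removes.

The sink is therefore safe exactly when $\sum B^{q_i}\ge B^j$, where the sum runs over the items on the path that have $p_i\le j$ and use layer 3. Since $NB^{j-1}<B^j$, this holds exactly when one of them has $q_i\ge j$, that is, when one of them serves the request. Hence $W^*=\tau^*$.

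**Two layers.** Let $s_i$ be the number of items at or below item $i$, and let $d_i$ be the number at or above it. Put $\Sigma=\sum_is_i=\sum_id_i$. Layer 1 is free. Item $i$ now becomes two consecutive stages. On layer 2, the first has gain $p_iG$ and cost $Bs_i$, and the second has gain $p_iG+B^{q_i}$ and cost $Bs_i+1$.

Keep the request sinks. Below each item $i$, also attach a chain of $k-d_i+1$ padding stages ending in a sink of demand 1. We may assume that all padding stages use layer 2.

Let $n_i\in\{0,1,2\}$ count the stages of item $i$ on layer 2. The new sink of $i$ is safe exactly when

$$\sum_{i'\text{ at or above }i}n_{i'}\ge d_i .$$

Summing over $i$ gives $\sum_is_in_i\ge\Sigma$. Equality forces all these constraints to be tight, and hence all $n_i=1$.

If the inequality is strict, the cost exceeds $B\Sigma+N$. If all $n_i=1$, the positive gains are those of a three-layer assignment as above, with the second stage of an item playing the role of layer 3. Hence $W^*=B\Sigma+\tau^*$, which is polynomially bounded.

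**Elmore delays.** Both constructions fit one fixed technology. Let the three layers have (resistance, capacitance) equal to $(3,2)$, $(2,2)$ and $(1,4)$ per unit length. Consider a wire of unit length, driven through resistance $R_d$ into load $C_d$. On a layer with parameters $(r,c)$ its delay is $R_d(c+C_d)+r(c/2+C_d)$.

Layer 2 thus saves $1+C_d$, and layer 3 saves a further $C_d-2R_d$. Any gains $(0,g,g+\delta)$ with $0\le\delta<g-1$ arise from $C_d=g-1$ and $R_d=(g-1-\delta)/2$. Branching stages have wires of length zero, and the required arrival times are chosen to produce the stated demands. We have shown the following.

**Lemma 3:** Tree-Interval Cover reduces in polynomial time to three-layer instances with $W^*=\tau^*$. It also reduces to two-layer instances in which $W^*-\tau^*$ is a known, polynomially bounded integer. Both have ordered layers and Elmore delays.

### 7.3 The Gap Construction

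We start from the label cover theorem, which follows from the PCP theorem [16] and parallel repetition [17]. For the regular form, see [18].

> There is a constant $\gamma\ge1$ such that, for any integer $t\ge2$, a 3SAT formula of size $\nu$ can be turned in time $\nu^{O(\log t)}$ into a biregular bipartite multigraph $(U,V,E)$ with maps $\pi_e:[R]\to[R]$, where $R\le t^\gamma$. A labeling $\ell$ satisfies $e=(u,v)$ if $\pi_e(\ell(u))=\ell(v)$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise no labeling satisfies more than a $1/(16t^2)$ fraction of them.

We may assume $|U|=|V|=n_0$. To arrange this, take $|V|$ copies of each $u$ and $|U|$ copies of each $v$, and join all copies of adjacent vertices.

The construction combines the set system of Lund and Yannakakis [13] with the pairs of crossing prefixes that Pach and Tardos [14] use for $\epsilon$-net lower bounds. Their equality condition on the last digits is replaced by an inner product.

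**The inner product.** Let $M=2R$, and choose $h=O(t)$ with

$$4M\,2^{-h/2}<2^{-4t-2}. \tag{8}$$

Let $\Omega$ be the set of nonzero vectors in $\mathbb F_2^h$. For $c\in\{0,1\}$, let $\mu_c$ be uniform on the pairs $(\alpha,\beta)\in\Omega^2$ with $\langle\alpha,\beta\rangle=c$. There are $N_1=|\Omega|2^{h-1}$ such pairs for $c=1$ and $N_0=|\Omega|(2^{h-1}-1)$ for $c=0$. Both marginals of $\mu_1$ are uniform on $\Omega$.

Suppose that a product set $Y=Y_1\times Y_2\subseteq\Omega^2$ contains $c_0$ pairs of inner product 0 and $c_1$ pairs of inner product 1. Lindsey's lemma (see [15]) states that $|c_0-c_1|\le\sqrt{|Y_1||Y_2|2^h}$. Therefore

$$|\mu_1(Y)-\mu_0(Y)|\le\frac{|c_1-c_0|}{N_1}+\Big(1-\frac{N_0}{N_1}\Big)\le4\cdot2^{-h/2}. \tag{9}$$

**Items.** A tuple $(u,v,\alpha,\beta)\in U\times V\times\Omega^M\times\Omega^M$ defines two strings,

$$(\beta_1,\dots,\beta_R,\,v,\,\beta_{R+1},\dots,\beta_M)\quad\text{and}\quad(\alpha_M,\dots,\alpha_{R+1},\,u,\,\alpha_R,\dots,\alpha_1).$$

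The tree is the prefix tree of all strings of the first kind. The coordinates are the strings of the second kind, numbered in lexicographic order. Each prefix of such a string then defines an interval.

If $\langle\alpha_i,\beta_i\rangle=1$, there is an item $I_i(u,v,\alpha,\beta)$ of *index* $i$. Its node is the prefix ending at $\beta_i$, and its interval is given by the prefix ending at $\alpha_i$. Tuples with the same two prefixes give the same item.

An item of index $i$ is thus identified by $\beta_1,\dots,\beta_i$, by $\alpha_i,\dots,\alpha_M$, and by its *owner*, which is $u$ for $i\le R$ and $v$ for $i>R$. For each index and owner there are $\Gamma=|\Omega|^{M-1}N_1$ items.

**Requests.** For $e=(u,v)\in E$ and $Z\subseteq[R]$, put

$$A(e,Z)=\{i\in[R]:\pi_e(i)\in Z\}\cup\{R+i:i\in[R]\setminus Z\}.$$

This set is never empty. For every $(\alpha,\beta)$ such that $\langle\alpha_i,\beta_i\rangle=1$ exactly for $i\in A(e,Z)$, the two strings of $(u,v,\alpha,\beta)$ form a request. It is served precisely by the items $I_i(u,v,\alpha,\beta)$ with $i\in A(e,Z)$. The whole instance has size $\nu^{O(\log t)}2^{O(t^{\gamma+1})}$.

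*Case 1: the formula is satisfiable.* Let $\ell$ satisfy all edges. For each $u$, take all items with owner $u$ and index $\ell(u)$. For each $v$, take all items with owner $v$ and index $R+\ell(v)$. For every $e=(u,v)$ and $Z$, one of these two indices lies in $A(e,Z)$. Thus $\tau^*\le2n_0\Gamma$.

*Case 2: the formula is unsatisfiable.* Suppose that a set $\mathcal C$ of at most $2tn_0\Gamma$ items serves all requests. Draw the pairs $(\alpha_i,\beta_i)$ independently from $\mu_1$. For each index and owner, this selects one of the $\Gamma$ items uniformly. Define the lists

$$L(u)=\{i\in[R]:\text{the selected item with owner $u$ and index $i$ is in }\mathcal C\},$$

$$L(v)=\{i\in[R]:\text{the selected item with owner $v$ and index $R+i$ is in }\mathcal C\}.$$

Their expected total size is $|\mathcal C|/\Gamma\le2tn_0$. Call an edge $e=(u,v)$ *short* if $|L(u)|+|L(v)|\le4t$. By regularity and Markov's inequality, a uniformly random edge is short with probability at least $1/2$.

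For fixed lists, label each vertex by a random member of its list, or arbitrarily if the list is empty. A short edge with $\pi_e(L(u))\cap L(v)\neq\emptyset$ is then satisfied with probability at least $1/(4t^2)$. Such edges therefore form at most a quarter of $E$. So with probability at least $1/4$, the random edge is short and has $\pi_e(L(u))\cap L(v)=\emptyset$.

For such an edge, a uniformly random $Z\subseteq[R]$ contains $L(v)$ and avoids $\pi_e(L(u))$ with probability at least $2^{-4t}$. By averaging, there are fixed $e=(u,v)$ and $Z$ for which the event

$$\mathcal E=\{\,I_i(u,v,\alpha,\beta)\notin\mathcal C\text{ for all }i\in A(e,Z)\,\}$$

has probability at least $2^{-4t-2}$.

Now switch the distribution of $(\alpha_j,\beta_j)$ from $\mu_1$ to $\mu_0$ for each $j\notin A(e,Z)$, one $j$ at a time. Condition on all other pairs. An item $I_i$ with $i<j$ does not depend on $\beta_j$, and an item with $i>j$ does not depend on $\alpha_j$. Hence $\mathcal E$ is a product set in $(\alpha_j,\beta_j)$, and by (9) each switch changes its probability by at most $4\cdot2^{-h/2}$.

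By (8), $\mathcal E$ still has positive probability after all switches. At that point every outcome is a request, and $\mathcal E$ says that $\mathcal C$ does not serve it. This contradiction proves the next lemma.

**Lemma 4:** The instance has $\tau^*\le2n_0\Gamma$ if the formula is satisfiable, and $\tau^*>t\cdot2n_0\Gamma$ otherwise.

### 7.4 Consequences

For constant $t$, the reductions of Lemmas 3 and 4 take polynomial time. So the factor $t$ is NP-hard with three layers. An FPTAS for two layers would determine the polynomially bounded $W^*$ of Lemma 3 exactly, and with it $\tau^*$.

For $t=\lceil(\log\nu)^{1/(\gamma+1)}\rceil$, the net has $n=\nu^{O(\log\log\nu)}$ nodes. Then $t\ge(\log n)^{1/(\gamma+2)}$ for large $\nu$. This gives the final theorem.

**Theorem 3:** Let $k$ be part of the input and let delays be written in binary. The following hold for deterministic polynomial time algorithms, even with ordered layers and Elmore delays.

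1. With three layers, no constant approximation factor is possible unless P=NP.
2. There is a constant $c>0$ such that, with three layers, the factor $(\log n)^c$ is impossible unless $\mathrm{NP}\subseteq\mathrm{DTIME}(\nu^{O(\log\log\nu)})$.
3. With two layers, there is no FPTAS unless P=NP.

The reductions are deterministic, so they also exclude randomized algorithms under the randomized versions of these assumptions.

## 8. CONCLUSION

Protection against timing surprises can be built into layer assignment as a constraint. For ordered layers, the cheapest assignment that survives $k$ surprises can be approximated within $O(\log(k+1))$, whatever the size of the tree and the height of the metal stack. The number of layers does not affect the existence of an FPTAS for the original problem, but here it decides the answer. Two layers admit a constant factor and, under standard assumptions, three do not.

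The results are theoretical. The constants in Theorem 1 are large, and no experiments were run. The hard instances use buffers whose parameters span an exponential range, so better factors may be possible for polynomially bounded delays. It also remains open whether two layers admit a polynomial time approximation scheme for unbounded $k$, and whether the exponent $c$ in Theorem 3 can be brought up to 1.
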